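\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hDelta}{\hat{\Delta}}
\newcommand{\head}[1]{\par\vspace{0.15cm}\noindent\textbf{#1}:}
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{0.15cm}}

\begin{document}

\title{The Minimax Cost of Learning\\ in Storage Control for Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consumer with storage can minimize the expected electricity bill by a threshold policy if prices are independent with known distributions. Data-driven frameworks estimate these distributions instead. We determine how much this must cost. Consider unit demand over $T$ slots, an ideal storage of integer capacity $B$, and independent prices in $[0,1]$ whose unknown distributions repeat with period $P$. For $T\ge 2(B+P)$, we prove that every data-driven policy has worst-case regret at least of order
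$P\sqrt{T/(B+P)}+B\ln(T/B)$
against the optimal online policy that knows the distributions. Thresholds computed from empirical distributions attain this bound up to a factor $O(\ln(2P))$. For i.i.d.\ prices the minimax regret is therefore $\Theta(\sqrt{T/B}+B\ln(T/B))$, which first falls and then rises with the capacity. The known sample complexity of optimal stopping gives only $O(\sqrt{BT})$. We also show that $\Theta(L/\varepsilon+1/(L\varepsilon^{2}))$ samples are necessary and sufficient to stop $L\ge2$ i.i.d.\ values in $[0,1]$ with small expected excess cost $\varepsilon$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{torage} lets a consumer under dynamic pricing buy energy when it is cheap and use it later. Whether the current price counts as cheap depends on the distribution of future prices, and the consumer knows this distribution only through past data.

Wu \textit{et al.} address this difficulty in \cite{wu}. They split the demand into one-shot loads and serve each load by an optimal stopping rule. The resulting \emph{expected threshold algorithm} (ETA) is optimal when the distribution is known. Their data-driven version, DETA, computes the same thresholds from a fitted Gaussian mixture model (GMM). Its variant DETA$^{P}$ fits one model for each hour of the day, and DETA$^{I}$ fits one for peak hours and one for off-peak hours. These three algorithms are evaluated numerically.

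This leaves open how close any data-driven policy can come to ETA, and how the answer depends on the storage capacity. A larger storage has more thresholds to learn, and estimation errors pass through a longer recursion. One might therefore expect it to make learning harder. We show that, over a wide range of capacities, it makes learning easier, and we locate the capacity at which this reverses.

\subsection{Literature Review}
Chau \textit{et al.} introduce the one-shot load decomposition for worst-case analysis in \cite{chau}. Wu \textit{et al.} apply it to random prices in \cite{wu0,wu}. The regret bound in \cite{wu} compares ETA with the offline optimum for a known distribution, so it does not measure the cost of learning. Anunrojwong \textit{et al.} also assume a known distribution and an offline benchmark in their study of trading with storage \cite{stars}. Asgari and Neely obtain minimax regret bounds for a different storage model, with adversarial arrivals and costs, in \cite{asgari}.

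The closest results concern learning to stop. For $L$ independent values in $[0,1]$, Guo \textit{et al.} show in \cite{guo} that $\tilde O(L/\varepsilon^{2})$ samples of the whole sequence give an $\varepsilon$-optimal rule. Jin \textit{et al.} reduce this to $O(\varepsilon^{-2}\ln^{2}(1/\delta))$ at confidence $1-\delta$ in \cite{jin}, which is optimal in $\varepsilon$ for non-identical distributions. For i.i.d.\ values this amounts to $O(L/\varepsilon^{2})$ individual samples. In our setting, $t$ past prices provide about $t/(B+P)$ independent copies of a one-shot problem, so \cite{jin} gives regret $O(\sqrt{(B+P)T})$. This is the best distribution-free bound that we can derive from earlier work. Wang obtains $\tilde O(\sqrt{T})$ regret over $T$ repetitions of a stopping problem under partial feedback in \cite{wang}.

Other works exploit identical distributions. Goldenshluger and Zeevi study rank-based stopping rules in \cite{gz}. Russo \textit{et al.} show that plug-in rules need few samples in discounted stopping in \cite{russo}, and Kim \textit{et al.} treat parametric families in \cite{kim}. For the Bernoulli last-success problem, Paindaveine proves in \cite{pain} that near ties force a root-$n$ loss. One of our two lower bounds uses this mechanism.

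Our lower bounds use the standard testing methods of Le Cam and Assouad \cite{tsy}. Our upper bound takes from \cite{jin} the idea of controlling partial sums of the one-step errors. The new step is to couple the optimal and the estimated purchase times so that most of these errors cancel.

\subsection{Our Contributions}
The storage results assume unit demand, an ideal storage, independent prices in $[0,1]$ with known period $P$, and $T\ge2(B+P)$.
\begin{itemize}
\item \textit{Limit for Every Data-driven Policy}: The worst-case regret against ETA is at least of order $P\sqrt{T/(B+P)}+B\ln(T/B)$. Three price levels suffice to prove this, so the bound also holds for correctly specified GMMs with three sufficiently narrow components.
\item \textit{Matching Guarantee}: DETA$^{P}$ with empirical distributions attains this order up to a factor $O(\ln(2P))$, with no density or margin assumption. For i.i.d.\ prices the two bounds agree up to absolute constants, and their $\sqrt T$ term is $B$ times smaller than $\sqrt{BT}$.
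\item \textit{Sample Complexity of One-shot Load Serving}: For $L\ge2$ i.i.d.\ prices and $n\ge L$ samples, the minimax expected excess cost is $\Theta(1/\sqrt{Ln}+L/n)$.
\end{itemize}

Section \ref{sec:model} sets up the model and the decomposition. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the policy that attains it. Section \ref{sec:con} concludes. The two longer proofs are in the Appendix.

\section{One-shot Load Decomposition}
\label{sec:model}
Let $T$, $B$ and $P$ be positive integers. The consumer needs one unit of energy in each slot $t=1,\dots,T$. The storage has capacity $B$ and starts empty. As in \cite{wu}, it is ideal: there are no losses or rate limits, and energy is not sold back. Let $X(t)$ be the total energy bought up to slot $t$. The state of charge is $X(t)-t$, so a schedule is feasible if $X$ is nondecreasing, $X(0)=0$, and
\begin{equation}
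t\le X(t)\le\min\{t+B,T\}.
\label{feas}
\end{equation}
Its cost is $\sum_t p(t)(X(t)-X(t-1))$. A \emph{policy} chooses $X(t)$ from $p(1),\dots,p(t)$ and an independent random seed.

\vspace{0.1cm}
\noindent\emph{Assumption}: The prices $p(t)\in[0,1]$ are independent, and the distribution of $p(t)$ depends only on $t \bmod P$.
\vspace{0.1cm}

The case $P=1$ is the model behind DETA, and $P=24$ is the model behind DETA$^{P}$. A \emph{data-driven} policy knows $T$, $B$ and $P$, but not the distributions. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Revisit the Decomposition}
The \emph{window} of unit $j$ is the set of slots $\{\max(1,j-B),\dots,j\}$. We need the decomposition of \cite{chau,wu} for arbitrary policies, so we include a proof.

\head{Lemma 1} For any policy and any $z\in(j-1,j]$, the time $t(z)=\min\{t:X(t)\ge z\}$ is a stopping time in the window of unit $j$, and the cost equals $\int_0^T p(t(z))\,dz$. Conversely, buying each unit at a stopping time in its window is a feasible policy.

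\head{Proof} By (\ref{feas}), $X(j)\ge z$, and $X(t)\ge z$ forces $t\ge\max(1,j-B)$. The levels $z$ with $t(z)=t$ form the interval $(X(t-1),X(t)]$, which gives the cost. For the converse, by slot $t$ all units $j\le t$ have been bought, and no unit $j>t+B$ has been bought. \done

\subsection{One-shot Load Serving and Learning Regret}
Consider a window of $L$ slots. We index them \emph{backwards} by $k=L-1,\dots,0$, so that $k$ slots remain after the slot with index $k$. Let $p_k$ be its price and $F_k$ its distribution function, extended to all $k\ge0$ by the periodicity of the model. For $z\in[0,1]$, define
\begin{equation}
G_k(z)=\int_0^zF_k(y)\,dy,\qquad \Phi_k(z)=z-G_k(z)=\E[\min\{p_k,z\}].
\end{equation}
The map $\Phi_k$ is concave, nondecreasing and $1$-Lipschitz. The ETA thresholds are the nonincreasing sequence
\begin{equation}
\theta_0=1,\qquad\theta_{k+1}=\Phi_k(\theta_k).
\label{rec}
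\end{equation}
ETA buys in the first slot, in time order, with $p_k\le\theta_k$. The following form of the classical optimality argument accounts for the cost of each wrong decision.

\head{Lemma 2} Let $\sigma$ be the index at which a stopping rule buys. The rule may use the seed and the prices before the window. Then
\begin{equation}
\E[p_\sigma]-\theta_L=\E[\Lambda],\qquad
\Lambda=(p_\sigma-\theta_\sigma)^{+}+\sum_{k=\sigma+1}^{L-1}(\theta_k-p_k)^{+}.
\end{equation}

\head{Proof} Telescoping gives $p_\sigma-\theta_L-\Lambda=\sum_{k=0}^{L-1}\mathbf 1\{\sigma\le k\}(\min\{p_k,\theta_k\}-\theta_{k+1})$. Each term has mean zero, because $\{\sigma\le k\}$ is independent of $p_k$. \done

We call $\E[\Lambda]$ the \emph{excess cost} of the rule. It is nonnegative and vanishes for ETA. By Lemma 1, ETA is thus an optimal online policy. We define the minimax regret as
\begin{equation}
R^{*}(T,B,P)=\inf_{\pi}\ \sup\ \big(\E[\mathrm{cost}(\pi)]-\E[\mathrm{cost}(\mathrm{ETA})]\big),
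\end{equation}
where $\pi$ ranges over data-driven policies and the supremum is over all price models that satisfy the Assumption. The regret of a policy is the integral over $z$ of the excess cost of $t(z)$. Our bounds are stated in terms of
\begin{equation}
\Psi(T,B,P)=P\sqrt{\frac{T}{B+P}}+B\ln\frac{T}{B}.
\end{equation}

\section{Limits of Data-driven Control}
\label{sec:lower}

\head{Theorem 1} If $T\ge2(B+P)$, then $R^{*}(T,B,P)\ge c\,\Psi(T,B,P)$. This holds even if all prices are known to lie in $\{0,\frac12,1\}$.
\vspace{0.15cm}

The two terms of $\Psi$ come from two constructions. In both, the consumer sees the price $\frac12$ and cannot tell whether to accept it.

\subsection{Reduction to Hypothesis Testing}

\head{Lemma 3} Fix a window and an index $k$. Let $\mathcal E$ be an event that prescribes a value in $\{\frac12,1\}$ for each of $p_{L-1},\dots,p_k$, with $p_k=\frac12$. Consider two price models with thresholds $\theta_k\le\frac12-\gamma$ and $\theta'_k\ge\frac12+\gamma$, where $\gamma>0$. Suppose that both give $\mathcal E$ probability at least $\mu$, and that the Kullback--Leibler (KL) divergence between their laws of the prices before the window is at most $\frac12$. Then every stopping rule satisfies
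\begin{equation}
\E[\Lambda\mathbf 1_{\mathcal E}]+\E'[\Lambda'\mathbf 1_{\mathcal E}]\ge\mu\gamma/2,
\end{equation}
where primes refer to the second model.

\head{Proof} On $\mathcal E$, the event $\{\sigma\ge k\}$ coincides with an event $\mathcal A$ that depends only on the seed and the prices before the window. Hence $\mathcal A$ is independent of $\mathcal E$. On $\mathcal E\cap\mathcal A$ we have $p_\sigma\ge\frac12$ and $\theta_\sigma\le\theta_k$, so $\Lambda\ge\gamma$. On $\mathcal E\setminus\mathcal A$ the rule rejects $p_k=\frac12$, so $\Lambda'\ge\gamma$. Pinsker's inequality gives $\Pr(\mathcal A)+\Pr'(\mathcal A^{c})\ge\frac12$. \done

We bound divergences by the standard inequality $\mathrm{KL}(\nu\|\nu')\le\sum_x(\nu(x)-\nu'(x))^{2}/\nu'(x)$.

\subsection{The Cost of Near Ties}

\head{Proposition 1} If $P\ge2$ and $T\ge\max\{P,B+1\}$, then $R^{*}(T,B,P)\ge cP\sqrt{T/(B+P)}$.

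\head{Proof} Set
\begin{equation}
w=\min\{P,B+1\},\quad M=\Big\lceil\frac{B+1}{P}\Big\rceil,\quad N=\Big\lceil\frac TP\Big\rceil,\quad q=\frac1{8M},\quad h=\frac17\sqrt{\frac qN}.
\end{equation}
Since $N\ge M$, we have $h\le q/2$. Divide the first $w\lfloor P/w\rfloor$ slots of each period into cells of $w$ consecutive slots. Give the $i$th cell a sign $\epsilon_i$, the same in every period. The signs are independent and uniform on $\{-1,1\}$. In the first two slots of cell $i$, the price equals
\begin{equation}
0,\ \tfrac12,\ 1\quad\text{with probabilities}\quad q+\epsilon_ih,\ \ 1-2q,\ \ q-\epsilon_ih.
\label{tie}
\end{equation}
All other prices equal $1$.

Call unit $j$ \emph{exposed} if slot $j$ lies in a cell and is not its first slot. A complete period contains $\lfloor P/w\rfloor(w-1)\ge P/4$ exposed units. There are at least $T/(2P)$ complete periods, hence at least $T/8$ exposed units.

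Fix an exposed unit in cell $i$. Since $w\le B+1$, its window contains the first slot of that cell. Let $k$ be the index of this slot. The next price has law (\ref{tie}) and all later prices in the window equal $1$, so $\theta_k=\frac12-\epsilon_ih$. Let $\mathcal E$ be the event that all random prices in the window with index at least $k$ equal $\frac12$. Cells start at least $w$ slots apart, so the window contains at most $2\lceil(B+1)/w\rceil=2M$ random prices. Hence $\Pr(\mathcal E)\ge1-4Mq=\frac12$.

Now fix all signs except $\epsilon_i$. At most $2N$ prices before the window depend on $\epsilon_i$. The divergence between the two resulting models is therefore at most
\begin{equation}
2N\Big(\frac{4h^{2}}{q-h}+\frac{4h^{2}}{q+h}\Big)\le\frac{24Nh^{2}}{q}<\frac12.
\end{equation}
By Lemma 3, every stopping rule for this unit has excess cost at least $h/8$ on average over the signs. By Lemma 1, the average regret is at least $Th/64$. Finally, $M\le(B+P)/P$ and $N\le2T/P$ give $h\ge P/(28\sqrt{T(B+P)})$. \done

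\subsection{The Cost of Rare Cheap Prices}

\head{Proposition 2} If $T>B\ge8$, then $R^{*}(T,B,P)\ge cB\ln(T/B)$ for every $P$.

\head{Proof} We use i.i.d.\ prices, which have every period. They equal $0$, $\frac12$ and $1$ with probabilities $q$, $r$ and $1-q-r$. Here $r=1/(8B)$, and $q$ is drawn once, uniformly from $[0,3/B]$. Let $\beta=1-4/B$. Then $1-q-r\ge\beta\ge\frac12$ and $\beta^{B}\ge2^{-8}$. The recursion (\ref{rec}) reads
\begin{equation}
\theta_{k+1}(q)=(1-q-r)\theta_k(q)+r\min\{\tfrac12,\theta_k(q)\}.
\end{equation}
Hence $(1-q-r)^{k}\le\theta_k(q)\le(1-q)^{k}$. For $q<q'$, induction shows that $d_k=\theta_k(q)-\theta_k(q')$ is nonnegative and satisfies $d_{k+1}\ge\beta d_k+(q'-q)\beta^{k}$. Thus $d_k\ge k\beta^{k-1}(q'-q)$, and
\begin{equation}
\theta_k(q)-\theta_k(q')\ge2^{-9}B(q'-q)\qquad\text{for }B/2\le k\le B.
\label{slope}
\end{equation}
For these $k$ we also have $\theta_k(1/(4B))\ge\frac58$ and $\theta_k(2/B)\le e^{-1}$. By continuity, $\theta_k(q_k)=\frac12$ for some $q_k\in(1/(4B),2/B)$.

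Fix a unit $j\ge B+1$. Its window has $B+1$ slots and is preceded by $n=j-B-1$ prices. For $B/2\le k\le B$, let
\begin{equation}
\mathcal E_k=\{p_i=1\text{ for }k<i\le B,\ \ p_k=\tfrac12\}.
\end{equation}
These events are disjoint, and each has probability at least $2^{-11}/B$. Let $h_0=1/(9\sqrt{B(n+B)})$ and $0<h\le h_0$. Both $q_k-h$ and $q_k+h$ lie in $[1/(8B),3/B]$. The divergence between the corresponding laws of the $n$ earlier prices is at most $4nh^{2}(8B+2)<\frac12$. Lemma 3 and (\ref{slope}) give
\begin{equation}
\E_{q_k+h}[\Lambda\mathbf 1_{\mathcal E_k}]+\E_{q_k-h}[\Lambda\mathbf 1_{\mathcal E_k}]\ge2^{-21}h.
\end{equation}
We integrate against the prior density $B/3$ and sum over the at least $B/2$ values of $k$. The average excess cost of every stopping rule is then at least
\begin{equation}
\frac B2\cdot\frac B3\cdot2^{-22}h_0^{2}=\frac{cB}{n+B}.
\label{rare}
\end{equation}
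The prior does not depend on $j$. By Lemma 1, the average regret is at least $c\sum_{j=B+1}^{T}B/(j-1)\ge cB\ln(T/B)$. \done

\head{Proof of Theorem 1} Proposition 1 gives the first term of $\Psi$ for $P\ge2$. Its construction for $P=2$ has i.i.d.\ prices, so it also covers $P=1$. Proposition 2 gives the second term for $B\ge8$. For $B\le7$, the second term is at most $\sqrt{7T}$ and the first is at least $\sqrt{T/8}$. \done

\head{Remark} The bound persists for the GMMs of \cite{wu}. Add independent $\mathcal N(0,\varsigma^{2})$ noise $\xi_t$ to each price in the two constructions. Each price then follows a three-component GMM in which at most the weights are unknown. A policy for the noisy prices can be run on the original prices by simulating the noise, and this changes its cost by at most $T\max_t|\xi_t|$. An informed consumer can round the noisy prices to $\{0,\frac12,1\}$ and run the original ETA. As $\varsigma\to0$, both $\E[\max_t|\xi_t|]$ and the probability of a rounding error vanish, uniformly in the weights. So for each $(T,B,P)$ and all sufficiently small $\varsigma$, the bound holds with half the constant.

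\head{Remark} For $3\le P\le B+1$, the model in Proposition 1 has two off-peak slots with a common distribution and a known peak price. Only one bit is unknown. Hence restricting the model to two price classes, as DETA$^{I}$ does, cannot remove the factor $P$ in the worst case, even when the classes are known.

\section{Near-optimal Data-driven Control}
\label{sec:upper}

\subsection{Threshold Policy with Empirical Distributions}
Algorithm 1 is DETA$^{P}$ with two changes. It uses empirical distributions in place of GMMs, and it trains each one-shot load on all complete periods before its window. It is feasible by Lemma 1.

\begin{algorithm}
\caption{Empirical DETA$^{P}$ (rule for unit $j$)}
\begin{algorithmic}[1]
\IF{$j\le2(B+P)$}
\STATE Buy the unit in slot $j$.
\ELSE
\STATE Let $N_j=\lfloor(j-B-1)/P\rfloor$.
\STATE Let $\hat F_k$ be the empirical distribution, over the first $N_j$ periods, of the prices in slots congruent to $j-k$ modulo $P$.
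\STATE Set $\htheta_0=1$ and $\htheta_{k+1}=\htheta_k-\hat G_k(\htheta_k)$, where $\hat G_k(z)=\int_0^z\hat F_k(y)\,dy$.
\STATE Buy the unit in the first slot of its window with $p_k\le\htheta_k$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Stability of the Thresholds}
We first consider any fixed $P$-periodic sequence of distributions $\hat F_k$ on $[0,1]$, with thresholds $\htheta_k$, $k\ge0$, defined as in Algorithm 1. The one-step errors and their partial sums are
\begin{equation}
\eta_k=\Phi_k(\htheta_k)-\htheta_{k+1}=(\hat G_k-G_k)(\htheta_k),\qquad S(a,b)=\sum_{k=a}^{b-1}\eta_k.
\end{equation}
Let $\Delta_k=\theta_k-\theta_{k+P}$ and $\hDelta_k=\htheta_k-\htheta_{k+P}$ be the drops of the thresholds over one period. For $\chi>0$, we call the estimate \emph{$\chi$-accurate} if
\begin{equation}
|S(a,b)|\le\chi\sqrt{\hDelta_{a+1}+\chi^{2}}\qquad\text{for all }0\le a\le b\le a+P.
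\label{acc}
\end{equation}

\head{Theorem 2} Consider a window of $L$ slots and let $M=\lceil L/P\rceil$. The threshold rule of a $\chi$-accurate estimate has excess cost at most
\begin{equation}
\frac{12\chi}{\sqrt M}+252M\chi^{2}.
\end{equation}

The proof is in Appendix A. Its idea is that, by periodicity, an error in the thresholds acts like a shift in time by a few periods. The two purchase times can then be coupled to lie close together, and only the errors $\eta_k$ between them are paid for. The next lemma, proved in Appendix B, shows that empirical distributions are accurate.

\head{Lemma 4} The empirical distributions of $N\ge1$ periods are $\chi$-accurate for a data-dependent $\chi>0$ with $\E[\chi^{2}]\le72\ln(2eP^{2})/N$.
\vspace{0.15cm}

If the $N$ periods precede the window, we may condition on them and apply Theorem 2. Since $\E[\chi]\le\sqrt{\E[\chi^{2}]}$, the excess cost is at most
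\begin{equation}
C\ln(2P)\Big(\frac1{\sqrt{MN}}+\frac MN\Big).
\label{oneshot}
\end{equation}

\subsection{Regret Bound}

\head{Theorem 3} If $T\ge2(B+P)$, then Algorithm 1 has regret at most $C\ln(2P)\Psi(T,B,P)$ for every price model that satisfies the Assumption.

\head{Proof} The first $2(B+P)$ units contribute at most $2(B+P)\le C\Psi$. For each later unit $j$, we have $L=B+1$ and
\begin{equation}
\frac{B+P}{2P}\le M\le\frac{B+P}{P},\qquad N_j\ge\frac{j-B-P}{P}\ge\frac j{2P}.
\end{equation}
By (\ref{oneshot}), these units contribute at most $C\ln(2P)$ times
\begin{equation}
\sum_{2(B+P)<j\le T}\Big(\frac{P}{\sqrt{(B+P)j}}+\frac{B+P}{j}\Big)\le2P\sqrt{\frac T{B+P}}+(B+P)\ln\frac T{B+P}.
\end{equation}
Since $\ln x\le\sqrt x$, the right side is at most $3\Psi$. \done

Theorems 1 and 3 together settle the i.i.d.\ case.

\head{Corollary 1} For i.i.d.\ prices in $[0,1]$ and $T\ge2(B+1)$,
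\begin{equation}
R^{*}(T,B,1)=\Theta\Big(\sqrt{T/B}+B\ln(T/B)\Big).
\end{equation}

\head{Remark} Over this range of capacities, the minimax regret has its smallest order, $(T\ln T)^{1/3}$, when $B$ is of order $T^{1/3}(\ln T)^{-2/3}$. This concerns the cost of learning only. The expected bill of ETA itself never increases with $B$.

\head{Corollary 2} Consider one window of $L\ge2$ i.i.d.\ prices in $[0,1]$, preceded by $n\ge L$ samples. The minimax excess cost is $\Theta(1/\sqrt{Ln}+L/n)$. Hence, for $\varepsilon$ below an absolute constant, $\Theta(L/\varepsilon+1/(L\varepsilon^{2}))$ samples are necessary and sufficient for excess cost $\varepsilon$.

\head{Proof} The upper bound is (\ref{oneshot}) with $P=1$. For the lower bound, let $B=L-1$. The single-unit argument in Proposition 1, with $P=2$, $k=1$ and $N=\lceil n/2\rceil\ge M$, gives $h/8\ge c/\sqrt{Ln}$. For $L\ge9$, (\ref{rare}) gives $cL/n$. For $L\le8$, we have $L/n\le8/\sqrt{Ln}$. Finally, fewer than $L$ samples cannot do better than $L$ samples, which leave a constant excess cost. \done

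\section{Conclusion}
\label{sec:con}
For unit demand and bounded i.i.d.\ prices, we have determined up to constants how closely a data-driven policy can approach ETA in the worst case. The threshold framework of \cite{wu}, run with empirical distributions, reaches this limit. For prices with period $P$, our bounds differ by a factor $O(\ln(2P))$.

We have not removed this factor, which comes from a union bound in Lemma 4. We also prove no guarantee for fitted GMMs, although Theorem 2 applies to any estimate on $[0,1]$ that satisfies (\ref{acc}). The one-shot bound (\ref{oneshot}) holds for every window length, but the minimax regret for a given non-constant demand profile remains to be determined.

\section*{Appendix}
\subsection*{A. Proof for Theorem 2}
The estimate is fixed, and all probabilities refer to the true prices. Write
\begin{equation}
g_k=\Delta_k+\chi^{2},\qquad\hg_k=\hDelta_k+\chi^{2}.
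\end{equation}
By periodicity, $\Delta_{k+1}=\Phi_k(\theta_k)-\Phi_k(\theta_{k+P})\in[0,\Delta_k]$. Since $\sum_{j=0}^{M-1}\Delta_{jP}\le1$ and $(M-1)P\le L$, we get $\Delta_L\le1/M$. The same holds for $\hDelta$. Thus $g_k$ and $\hg_k$ are nonincreasing and at least $\chi^{2}$, and
\begin{equation}
\max\{\sqrt{g_L},\sqrt{\hg_L}\}\le M^{-1/2}+\chi.
\label{gL}
\end{equation}

\vspace{0.1cm}
\noindent\emph{Step 1: Costs in terms of purchase indices.}
Fix $1\le K\le L$ and consider the slots with indices $K-1,\dots,0$. Let $\tau$ and $\htau$ be the purchase indices under the thresholds $\theta$ and $\htheta$. For $0\le k\le K$, let
\begin{equation}
\rho_k=\Pr(\tau<k)=\prod_{i=k}^{K-1}(1-F_i(\theta_i)),\qquad
\hrho_k=\Pr(\htau<k)=\prod_{i=k}^{K-1}(1-F_i(\htheta_i)).
\label{rho}
\end{equation}
Let $J_k$ be the expected cost of the thresholds $\htheta$ on the last $k$ slots, with $J_0=1$. Conditioning on $p_k$ gives the first relation below, and concavity of $\Phi_k$ gives the second:
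\begin{align}
J_{k+1}-\htheta_{k+1}&=\eta_k+(1-F_k(\htheta_k))(J_k-\htheta_k),\\
\theta_{k+1}-\htheta_{k+1}&\ge\eta_k+(1-F_k(\theta_k))(\theta_k-\htheta_k).
\end{align}
Iterating them, we obtain
\begin{equation}
J_K-\htheta_K=\sum_{k<K}\hrho_{k+1}\eta_k=\E[S(\htau,K)],\qquad
\theta_K-\htheta_K\ge\sum_{k<K}\rho_{k+1}\eta_k=\E[S(\tau,K)].
\label{rep}
\end{equation}

\vspace{0.1cm}
\noindent\emph{Step 2: Slots with large drops are rarely reached.}
We claim that
\begin{equation}
\rho_kg_k\le g_K,\qquad\hrho_k\hg_k\le16\hg_K\qquad(0\le k\le K).
\label{weak}
\end{equation}
The slope of $\Phi_k$ on $[0,z]$ is at least $1-F_k(z)$. Hence $g_{k+1}\ge(1-F_k(\theta_k))g_k$, which proves the first claim. For the second, let $W_i=S(i,i+P)$, so that $\eta_{i+P}-\eta_i=W_{i+1}-W_i$. The same slope bound gives
\begin{equation}
\hg_{i+1}\ge(1-F_i(\htheta_i))\hg_i+W_{i+1}-W_i.
\end{equation}
Multiply by $\hrho_{i+1}$ and sum over $k\le i<K$. Summation by parts yields
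\begin{equation}
\hrho_k\hg_k\le\hg_K-W_K+\hrho_kW_k+\sum_{i=k}^{K-1}(\hrho_{i+1}-\hrho_i)W_i.
\label{abel}
\end{equation}
Let $A=\max_{k\le K}\hrho_k\hg_k$. By (\ref{acc}), $|W_i|\le\chi\sqrt{\hg_{i+1}}$. This gives $|W_K|\le\hg_K$ and $\hrho_k|W_k|\le\chi\sqrt A$. For $i<K$, it also gives
\begin{equation}
(\hrho_{i+1}-\hrho_i)|W_i|\le2\big(\sqrt{\hrho_{i+1}}-\sqrt{\hrho_i}\big)\chi\sqrt{\hrho_{i+1}\hg_{i+1}}
\le2\big(\sqrt{\hrho_{i+1}}-\sqrt{\hrho_i}\big)\chi\sqrt A.
\end{equation}
Thus (\ref{abel}) implies $A\le2\hg_K+3\chi\sqrt A\le2\hg_K+3\sqrt{\hg_KA}$, and so $A\le16\hg_K$.

For $u\in(0,1)$, define the quantiles $\tau(u)=\min\{k\ge0:\rho_{k+1}\ge u\}$ and $\htau(u)=\min\{k\ge0:\hrho_{k+1}\ge u\}$. For uniform $u$, they have the laws of $\tau$ and $\htau$. By (\ref{weak}),
\begin{equation}
g_{\tau(u)+1}\le g_K/u,\qquad\hg_{\htau(u)+1}\le16\hg_K/u.
\label{quant}
\end{equation}
Taking square roots and integrating over $u$,
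\begin{equation}
\E\big[\sqrt{g_{\tau+1}}\big]\le2\sqrt{g_K},\qquad\E\big[\sqrt{\hg_{\htau+1}}\big]\le8\sqrt{\hg_K}.
\label{root}
\end{equation}

\vspace{0.1cm}
\noindent\emph{Step 3: Errors over several periods.}
Let $m\ge1$ be an integer, let $0\le a\le b\le a+mP$, and let $\lambda\ge0$. We claim that
\begin{align}
|S(a,b)|&\le m\chi\sqrt{\hg_{a+1}},\label{S1}\\
|S(a,b)|&\le m\chi\sqrt{(2\lambda+3)g_{a+1}}\qquad\text{if }\ \htheta_{a+1}-\theta_{a+1}\le\lambda mg_{a+1}.\label{S2}
\end{align}
Put $d=a+1+mP$, and define
\begin{equation}
Z=\chi\sum_{j=0}^{m-1}\sqrt{\hg_{a+1+jP}},\qquad D=\sum_{j=0}^{m-1}\hg_{a+1+jP}=\htheta_{a+1}-\htheta_d+m\chi^{2}.
\end{equation}
Cutting the sum $S(a,b)$ at the indices $a+jP$ and using (\ref{acc}) gives $|S(a,b)|\le Z$. This proves (\ref{S1}). Cutting at the indices $a+1+jP$ likewise gives $|S(i,d)|\le Z$ for $a+1\le i\le d$, because $\hg$ is nonincreasing.

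Let $e_k=\theta_k-\htheta_k$. Since $\Phi_k$ is nondecreasing and $1$-Lipschitz, $e_{k+1}\le e_k^{+}+\eta_k$. By induction,
\begin{equation}
e_d^{+}\le e_{a+1}^{+}+\max_{a+1\le i\le d}S(i,d)\le e_{a+1}^{+}+Z.
\end{equation}
Under the condition in (\ref{S2}), we have $e_{a+1}^{+}-e_{a+1}\le\lambda mg_{a+1}$. Also $\theta_{a+1}-\theta_d\le m\Delta_{a+1}$. Therefore
\begin{equation}
D=(e_d-e_{a+1})+(\theta_{a+1}-\theta_d)+m\chi^{2}\le(\lambda+1)mg_{a+1}+Z.
\end{equation}
By the Cauchy--Schwarz inequality, $Z\le\chi\sqrt{mD}\le(D+mg_{a+1})/2$. Hence $D\le(2\lambda+3)mg_{a+1}$, and $Z\le\chi\sqrt{mD}$ gives (\ref{S2}).

\vspace{0.1cm}
\noindent\emph{Step 4: Errors in the thresholds.}
We claim that
\begin{equation}
\theta_K-\htheta_K\le10M\chi\sqrt{\hg_K},\qquad\htheta_K-\theta_K\le10M\chi\sqrt{g_K}\qquad(0\le K\le L).
\label{err}
\end{equation}
The case $K=0$ is trivial. Since $\theta_K\le J_K$ and $K\le MP$, the first inequality follows from (\ref{rep}), (\ref{S1}) and (\ref{root}). For the second, let $\lambda\ge0$ be the least number such that $\htheta_k-\theta_k\le\lambda M\chi\sqrt{g_k}$ for all $k\le L$. Since $\chi\le\sqrt{g_k}$, the condition in (\ref{S2}) holds with $m=M$ for all $a<L$. By (\ref{rep}), (\ref{S2}) and (\ref{root}),
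\begin{equation}
\htheta_K-\theta_K\le\E\big[|S(\tau,K)|\big]\le2\sqrt{2\lambda+3}\,M\chi\sqrt{g_K}\qquad(1\le K\le L).
\end{equation}
By minimality, $\lambda\le2\sqrt{2\lambda+3}$, which forces $\lambda<10$.

\vspace{0.1cm}
\noindent\emph{Step 5: Coupling the purchase indices.}
From now on $K=L$. Define the positive integers
\begin{equation}
s=\big\lceil20M\chi/\sqrt{g_L}\,\big\rceil,\qquad\hat s=\big\lceil20M\chi/\sqrt{\hg_L}\,\big\rceil.
\end{equation}
By (\ref{err}) and the monotonicity of $g$ and $\hg$,
\begin{equation}
\htheta_k-\theta_k\le sg_k/2,\qquad\theta_k-\htheta_k\le\hat s\hg_k/2\qquad(k\le L).
\label{half}
\end{equation}
We claim that, for every $u\in(0,1)$,
\begin{equation}
\htau(u)\le\tau(u)+sP,\qquad\tau(u)\le\htau(u)+\hat sP.
\label{shift}
\end{equation}
The first inequality is trivial if $s\ge M$. Otherwise $20\chi<\sqrt{g_L}$, so $g_k\le2\Delta_k$ for $k\le L$. Since $\Delta$ is nonincreasing, (\ref{half}) gives
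\begin{equation}
\htheta_k\le\theta_k+s\Delta_k\le\theta_{k-sP}\qquad(sP\le k\le L).
\end{equation}
Because $F_k=F_{k-sP}$, comparing the products in (\ref{rho}) gives $\hrho_{k+sP}\ge\rho_k$ for $0\le k\le L$, where we set $\hrho_i=1$ for $i>L$. This proves the first inequality in (\ref{shift}). The second follows by the same argument with the two threshold sequences exchanged.

By (\ref{rep}), the excess cost satisfies
\begin{equation}
J_L-\theta_L\le\int_0^1\big[S(\htau(u),L)-S(\tau(u),L)\big]\,du.
\end{equation}
If $\htau(u)\le\tau(u)$, the integrand is $S(\htau(u),\tau(u))$. By (\ref{shift}), (\ref{S1}) and (\ref{quant}), it is at most $4\hat s\chi\sqrt{\hg_L/u}$. Otherwise the integrand is $-S(\tau(u),\htau(u))$. By (\ref{half}) and (\ref{shift}), we may apply (\ref{S2}) with $m=s$ and $\lambda=\frac12$. With (\ref{quant}), this bounds the integrand by $2s\chi\sqrt{g_L/u}$. Hence
\begin{equation}
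J_L-\theta_L\le8\chi\hat s\sqrt{\hg_L}+4\chi s\sqrt{g_L}.
\end{equation}
By (\ref{gL}), both $s\sqrt{g_L}$ and $\hat s\sqrt{\hg_L}$ are at most $21M\chi+M^{-1/2}$. The theorem follows. \done

\subsection*{B. Proof for Lemma 4}
Let $\kappa=3\ln(2eP^{2})/N$. For $y\in[0,1]$ and a set $I$ of at most $P$ consecutive indices, define
\begin{equation}
U_I(y)=\sum_{k\in I}\big(\hat F_k(y)-F_k(y)\big),\qquad V_I(y)=\sum_{k\in I}F_k(y)(1-F_k(y)),\qquad
Q(y)=\max_I\frac{U_I(y)^{2}}{V_I(y)+\kappa}.
\end{equation}
Up to shifts by $P$, there are $P^{2}$ nonempty sets $I$. The indices in $I$ use disjoint samples. So $NU_I(y)$ is a sum of independent centered variables in $[-1,1]$ with total variance $NV_I(y)$. Bernstein's inequality states that
\begin{equation}
\Pr(|U_I(y)|\ge t)\le2\exp\Big(-\frac{Nt^{2}}{2V_I(y)+2t/3}\Big).
\end{equation}
Take $t^{2}=x\kappa(V_I(y)+\kappa)$ with $x\ge1$. The denominator is then at most $3\sqrt x\,(V_I(y)+\kappa)$. A union bound gives
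\begin{equation}
\Pr(Q(y)\ge x\kappa)\le2P^{2}(2eP^{2})^{-\sqrt x}\le e^{-\sqrt x}.
\end{equation}
Hence $\E[Q(y)]\le3\kappa$. Define $\omega>0$ by $\omega^{2}=\kappa+\int_0^1Q(y)\,dy$, so that $\E[\omega^{2}]\le4\kappa$.

Let $v_k(z)=\int_0^zF_k(y)(1-F_k(y))\,dy$, and let $(z_k)_{k\in I}$ be any nonincreasing sequence in $[0,1]$. For each $y$, the set $I(y)=\{k\in I:z_k>y\}$ is empty or consists of consecutive indices. By the Cauchy--Schwarz inequality,
\begin{equation}
\Big|\sum_{k\in I}(\hat G_k-G_k)(z_k)\Big|=\Big|\int_0^1U_{I(y)}(y)\,dy\Big|\le\omega\Big(\sum_{k\in I}v_k(z_k)+\omega^{2}\Big)^{1/2}.
\label{unif}
\end{equation}
This holds for all such sequences at once, so it applies to the data-dependent thresholds.

Fix $a\ge0$. Let $v=\sum_{k=a}^{a+P-1}v_k(\htheta_k)$ and $\delta=\omega\sqrt{v+\omega^{2}}$. By (\ref{unif}), $\delta$ bounds $|S(a',b')|$ for all $a\le a'\le b'\le a+P$. It also bounds $|(\hat G_a-G_a)(\htheta_{a+1})|$. It remains to bound $v$. Since $v_k\le G_k$, the terms with $k>a$ satisfy
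\begin{equation}
\sum_{k=a+1}^{a+P-1}v_k(\htheta_k)\le\htheta_{a+1}-\htheta_{a+P}-S(a+1,a+P)\le\hDelta_{a+1}+\delta.
\end{equation}
For the term $k=a$, we bound $F_a(1-F_a)$ by $F_a$ below $\htheta_{a+1}$ and by $1-F_a$ above it. This gives
\begin{equation}
v_a(\htheta_a)\le G_a(\htheta_{a+1})+\Phi_a(\htheta_a)-\Phi_a(\htheta_{a+1})=2G_a(\htheta_{a+1})+\eta_a\le2\hat G_a(\htheta_{a+1})+3\delta.
\end{equation}
The map $z\mapsto z-\hat G_a(z)$ is nondecreasing and, by periodicity, sends $\htheta_{a+P}$ to $\htheta_{a+P+1}$. Since $\htheta_{a+1}\ge\htheta_{a+P}$, it follows that $\hat G_a(\htheta_{a+1})\le\hDelta_{a+1}$. Altogether $v\le3\hDelta_{a+1}+4\delta$, and so
\begin{equation}
\delta^{2}\le3\omega^{2}\hDelta_{a+1}+4\omega^{2}\delta+\omega^{4}\le3\omega^{2}\hDelta_{a+1}+\tfrac12\delta^{2}+9\omega^{4}.
\end{equation}
Thus $\delta^{2}\le6\omega^{2}\hDelta_{a+1}+18\omega^{4}$. Condition (\ref{acc}) therefore holds with $\chi^{2}=6\omega^{2}$, and $\E[\chi^{2}]\le24\kappa=72\ln(2eP^{2})/N$. \done

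\end{document}
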